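\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\Rkn}{R_{\mathrm{known}}}
\newcommand{\Rpm}{R_{\mathrm{perm}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\algsr}{\mathcal{A}_{\mathrm{SR}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Active Context Selection at Every Horizon:\\ Instance-Optimal Simple Regret for an Unknown Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
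We consider context-weighted simple regret with $n$ treatments, $k$ contexts and $T$ rounds, in at most $B$ of which the learner may choose the context. Shahverdikondori, Etesami and Kiyavash showed, for $B=T$, that not knowing the context distribution $\bp$ costs only a constant factor once $T$ exceeds a threshold that grows with $1/p_{\min}$. We determine the optimal regret for all $n,k,T,B$ and $\bp$, up to universal constants. Our algorithm, Explore-Forecast-Then-Commit (EFTC), knows nothing about $\bp$. On every $\bp$ it matches the best policy that is told $\bp$ up to a relabeling of the contexts. As a consequence, the best possible worst-case ratio to the known-$\bp$ minimax regret is of order
\[
1+\min\Big\{\frac{B^2}{n^3T},\ \frac{k^3}{BT}\Big\}^{1/6}.
\]
For $B=T$, knowledge of $\bp$ is therefore worth more than a constant factor exactly when $n^3\ll T\ll k^{3/2}$. When $B=T\gg k^{3/2}$, a second policy attains the known-$\bp$ minimax regret within a factor $1+o(1)$, uniformly in $\bp$ and $n$.
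\end{abstract}

\section{Introduction}

An experimenter who must recommend a treatment to each of many subpopulations can recruit in two ways. Passive recruitment draws a participant from the population, and so also reveals which subpopulations are common. Active recruitment targets a chosen subpopulation and reveals nothing about its size. When there are many small subpopulations, some never appear among the passive draws, although together they may account for most of the regret.

Shahverdikondori, Etesami and Kiyavash \cite{SEK} formalized this problem and studied it for $T\gg n,k,1/p_{\min}$. For a known distribution $\bp$ they obtained the rate $\sqrt{n/T}\,\norm{\bp}_{2/3}$, which can be smaller than the passive rate by a factor of order $k^{1/4}$. Their Theorem 4.1 states that the Explore-Explore-Then-Commit (EETC) algorithm attains this rate up to a constant without knowing $\bp$, provided that $T$ is large enough. Its proof needs $T$ to be of order at least $k^{1/3}\log(kT)/p_{\min}$. A dependence on $p_{\min}$ is inherent to EETC, which stays passive until it has seen every subpopulation.

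This leaves three questions. What is the optimal regret at an arbitrary horizon and intervention budget? When is knowledge of $\bp$ dispensable? Can the constant factor be removed? We answer the first two up to universal constants, and the third affirmatively for an unrestricted budget and $T\gg k^{3/2}$.

The closest work besides \cite{SEK} is \cite{BKL}, which treats active context sampling for linear rewards. There $\bp$ is either known or estimated from historical data that is not charged to the horizon. Our benchmark, a policy that knows $\bp$ up to relabeling, comes from competitive distribution estimation \cite{OS,VV}. Our algorithm uses the extrapolation formula of Good and Toulmin \cite{GT}. Appendix~\ref{apx:related} gives further attributions.

\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item For known $\bp$, we find the minimax rate at every horizon and budget (Theorem~\ref{thm:known}).
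\item For unknown $\bp$, we give a polynomial-time algorithm and a lower bound that match on every $\bp$, at every horizon and budget, without logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This is our main result.
\item We compute the price of not knowing $\bp$ as a function of $(n,k,T,B)$ (Theorem~\ref{thm:price}).
\item For $B=T\gg k^{3/2}$, we replace the constant factor in \cite[Theorem 4.1]{SEK} by $1+o(1)$, uniformly over the simplex (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Problem Setup}

\textbf{Notation.} We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. For $S\subseteq[k]=\{1,\dots,k\}$, let $\bp_S$ be the restriction of $\bp$ to $S$ and let $\bp(S)=\sum_{j\in S}p_j$. Also $\norm{\bp}_{2/3}=(\sum_jp_j^{2/3})^{3/2}$.

We use the model of \cite{SEK}. Fix integers $n\ge2$, $k\ge1$, $T\ge3$ and $0\le B\le T$. An instance consists of a probability vector $\bp$ on $[k]$ and reward distributions $\nu_{i,j}$ on $[0,1]$ with means $\mu_{i,j}$, for treatments $i\in[n]$ and subpopulations $j\in[k]$. Each of the $T$ rounds has three steps.
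\begin{enumerate}[leftmargin=*]
\item The learner declares the round \emph{passive} or \emph{active}. In a passive round it observes a fresh draw $C_t\sim\bp$. In an active round it chooses $C_t\in[k]$.
\item It chooses a treatment $A_t\in[n]$.
\item It observes a fresh reward drawn from $\nu_{A_t,C_t}$.
\end{enumerate}
At most $B$ rounds may be active, so $B/T$ is the budget $\alpha$ of \cite{SEK}. At the end the learner recommends a treatment $\hat\imath(j)$ for each $j$. With $\Delta_j=\max_i\mu_{i,j}-\mu_{\hat\imath(j),j}$, the worst-case simple regret of a policy $\pi$ is
\[
\SR(\pi,T,\bp)=\sup_{\boldsymbol\nu}\sum_{j}p_j\,\E[\Delta_j].
\]
We allow $p_j=0$. Since $\SR(\pi,T,\cdot)$ is $(T+1)$-Lipschitz in $\ell_1$ for every $\pi$, the suprema over $\bp$ below are unchanged if only positive vectors are allowed.

\subsection{Policy Classes}

Policies know $(n,k,T,B)$. They may randomize, and every decision may depend on the whole history. For a permutation $\sigma$ of $[k]$, let $\bp^\sigma$ give mass $p_j$ to the label $\sigma(j)$. Our two benchmarks are
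\[
\Rkn(\bp)=\inf_\pi\SR(\pi,T,\bp),\qquad
\Rpm(\bp)=\inf_\pi\max_\sigma\SR(\pi,T,\bp^\sigma).
\]
The first is the minimax regret when $\bp$ is known. The second is the minimax regret when the masses are known but their labels are not. Every policy that treats the labels symmetrically has regret at least $\Rpm(\bp)$ on every $\bp$.

\subsection{Within-Subpopulation Bandit Subroutine}

For $x\ge0$, let
\[
\phi(x)=\sqrt{\frac{n}{n+x}}\asymp\min\Big\{1,\sqrt{\frac nx}\Big\}.
\]
This function is convex and decreasing. We use without comment that $\phi(x)\le\sqrt L\,\phi(Lx)$ for $L\ge1$, and that $\phi(x)\le\sqrt2\,\phi(x+1)$.

\begin{lemma}[\cite{AB}; \cite{LS}, Chapters 9 and 33]\label{lem:sub}
There is an anytime algorithm $\algsr$ for $n$-armed bandits with rewards in $[0,1]$ whose expected simple regret after any fixed number $m\ge0$ of pulls is $\lesssim\phi(m)$.
\end{lemma}

For example, restart MOSS on blocks of lengths $1,2,4,\dots$ and recommend a uniformly random play from the last completed block.

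Let $T_j$ be the number of rounds spent on subpopulation $j$. Suppose that each subpopulation runs its own copy of $\algsr$, and that $(C_t)_t$ is generated without looking at treatments or rewards. Then $\E[\Delta_j\mid(C_t)_t]\lesssim\phi(T_j)$.

\section{Known Subpopulation Distribution}\label{sec:known}

For nonzero $\bw\in\mathbb R_+^k$ and $a\ge0$, define the allocation value
\begin{equation}\label{eq:V}
V(\bw,a)=\min\Big\{\sum_jw_j\,\phi(Tw_j+b_j)\ :\ b_j\ge0,\ \sum_jb_j=a\Big\}.
\end{equation}
Here $Tw_j$ represents the passive visits to $j$ and $b_j$ the active ones. This is the budgeted program of \cite{SEK}, modified so that no subpopulation can cost more than its weight. The minimizer retains their threshold form (Lemma~\ref{lem:V}): for some level $c\ge0$,
\begin{equation}\label{eq:level}
m_j\coloneqq n+Tw_j+b_j=\max\{n+Tw_j,\ c\,w_j^{2/3}\}\qquad\text{for all }j.
\end{equation}

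\begin{theorem}[Known Distribution, Every Horizon]\label{thm:known}
For all $n,k,T,B$ and $\bp$,
\[
\Rkn(\bp)\asymp V(\bp,B)\asymp\min_{S\subseteq[k]}\Big\{\sqrt{\frac nB}\,\norm{\bp_S}_{2/3}+\sum_{j\notin S}\min\Big(p_j,\sqrt{\frac{np_j}{T}}\Big)\Big\}.
\]
When $B=0$, we take $S=\emptyset$ and omit the first term.
\end{theorem}

\textbf{Proof sketch.} For the upper bound, sample according to the minimizer of \eqref{eq:V}. For the lower bound, give one random treatment in subpopulation $j$ an advantage of order $\sqrt{n/m_j}$. By \eqref{eq:level}, no policy can spend much more than $m_j$ rounds on each subpopulation in a set that carries most of $V$. All full proofs are in Appendix~\ref{apx:proofs}. \qed

For $B=T$ the value is at most $\sqrt{n/T}\,\norm{\bp}_{2/3}$. It has exactly this order as soon as $T\ge nk$, whatever $p_{\min}$ is, by H\"older's inequality and $\sum_jm_j\le3T$.

\section{Unknown Subpopulation Distribution}\label{sec:unknown}

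The expected mass of the subpopulations that are absent from $t$ passive draws is
\[
M_t=\sum_jp_j(1-p_j)^t.
\]
A learner who uses $a$ active rounds fails to locate a mass of about $M_{T-a}$. It can serve this mass only by spreading active rounds blindly over the labels. This suggests the rate
\begin{equation}\label{eq:W}
W(\bp)=\min_{a\in\{0,\dots,B\}}F(a),\qquad F(a)=V(\bp,a)+M_{T-a}\,\phi(a/k).
\end{equation}
The choice of $a$ matters, because $M_{T/2}$ can exceed $M_T$ by a power of $T$. Section~\ref{sec:examples} shows that no choice independent of $\bp$ is always within a constant factor of the minimum.

\subsection{Explore-Forecast-Then-Commit (EFTC)}

Let $s=T-\lfloor T/3\rfloor$ and $B'=\min\{B,\lfloor T/3\rfloor\}$. Then $s\ge2T/3$ and $B\le5B'$. The algorithm has three phases.

(I) It plays $s$ passive rounds and records the vector $\bN$ of subpopulation counts. From these it forecasts the missing mass at all later times by the Good--Toulmin formula
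\begin{equation}\label{eq:GT}
\hat M_t=\frac1s\sum_{j:N_j\ge1}N_j\Big(1-\frac ts\Big)^{N_j-1},\qquad s\le t\le T,
\end{equation}
with $0^0=1$. It then chooses the number $\hat a$ of active rounds by minimizing an estimate of $F$.

(II) It stays passive until $\hat a$ rounds remain.

(III) It divides the active rounds among the allocation suggested by $\bN$, the subpopulations discovered in phase (II), and the uniform allocation.

\begin{algorithm}[ht]
\caption{Explore-Forecast-Then-Commit (EFTC)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n,k,T,B$. In each subpopulation, a separate copy of $\algsr$ chooses all treatments.
\STATE Play $s$ passive rounds. Compute $\bN$ and the forecasts \eqref{eq:GT}.
\STATE Let $\hat a$ be the smallest minimizer of $V(\bN/T,a)+\hat M_{T-a}\,\phi(a/k)$ over $a\in\{0,\dots,B'\}$.
\STATE Let $\hat{\mathbf b}$ attain $V(\bN/T,\hat a)$ in \eqref{eq:V}.
\STATE Play $T-s-\hat a$ more passive rounds. Let $D$ be the set of subpopulations first seen in them. Put $D'=D$ if $D\ne\emptyset$, and $D'=[k]$ otherwise.
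\STATE In each of the last $\hat a$ rounds, independently choose $j$ with probability
$\frac13\big(\hat b_j/\hat a+\one\{j\in D'\}/|D'|+1/k\big)$.
\STATE \textbf{Output:} the recommendations of the $k$ copies of $\algsr$.
\end{algorithmic}
\end{algorithm}

By \eqref{eq:level}, each evaluation of $V$ amounts to solving a piecewise linear equation in $c$. The algorithm therefore runs in polynomial time.

\begin{theorem}[Simple Regret of EFTC]\label{thm:upper}
For all $n,k,T,B$ and $\bp$, $\ \SR(\mathrm{EFTC},T,\bp)\lesssim W(\bp)$.
\end{theorem}

\textbf{Proof sketch.} The forecasts have uniform error $O(T^{-1/2})$ in expectation, which is no larger than the order of $V$. Since $V$ is concave in the weights, replacing $\bp$ by $\bN/T$ does not increase it on average. A leave-one-out argument bounds the true cost of $\hat{\mathbf b}$ on the observed subpopulations. No individual $p_j$ has to be estimated accurately. \qed

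If $T\ge(\ln T)/p_{\min}$, then $M_s\le T^{-2/3}$ and $W(\bp)\asymp V(\bp,B)$. The case $B=T$ thus recovers the rate of \cite[Theorem 4.1]{SEK} under a weaker condition.

\subsection{Instance Optimality}

\begin{theorem}[Lower Bound for Every Distribution]\label{thm:lower}
For all $n,k,T,B$ and $\bp$, $\ \Rpm(\bp)\gtrsim W(\bp)$. Consequently,
\[
\SR(\mathrm{EFTC},T,\bp)\asymp\Rpm(\bp)\asymp W(\bp).
\]
\end{theorem}

\textbf{Proof sketch.} A policy may use the rewards to decide how many active rounds to play, so a single prior must defeat all choices at once. We identify a critical number $a_0$ of active rounds. Three quarters of the subpopulations receive gaps that are hard with fewer than $a_0$ active rounds. The others receive gaps at geometrically spaced scales, independently of their masses, so those that remain unseen are exchangeable. Using about $2^ia_0$ active rounds reduces their regret per unit mass by at most $2^{O(i)}$. By log-convexity, it increases their mass by a factor doubly exponential in $i$. \qed

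\subsection{Gap Between Known and Unknown Distributions}

Define the price of not knowing $\bp$ as
\[
\rho(n,k,T,B)=\inf_\pi\sup_{\bp}\frac{\SR(\pi,T,\bp)}{\Rkn(\bp)}\ \ge1 .
\]

\begin{theorem}[Price of an Unknown Distribution]\label{thm:price}
Let $\kappa=\min\{B^2/(n^3T),\,k^3/(BT)\}$, with $\kappa=0$ if $B=0$. Then
\[
\rho(n,k,T,B)\asymp1+\kappa^{1/6},
\]
and EFTC attains this order. In particular, for $B=T$ and every $\bp$,
\[
\SR(\mathrm{EFTC},T,\bp)\lesssim\Big(1+\min\Big\{\frac{T}{n^3},\frac{k^3}{T^2}\Big\}^{1/6}\Big)\sqrt{\frac nT}\,\norm{\bp}_{2/3}.
\]
If $n^3\le T\le k^{3/2}$, every policy has regret of at least this order on some $\bp$.
\end{theorem}

For $B=T$ the price is not monotone in the horizon. Its order is largest at $T=nk$, where it equals $1+(k/n^2)^{1/6}$. Beyond the threshold $k^{3/2}$, even the constant factor disappears.

\begin{theorem}[Sharp Constant]\label{thm:sharp}
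There is a universal constant $C$ such that, whenever $T\ge k^{3/2}$,
\[
\rho(n,k,T,T)\le1+C\big(k^{3/2}/T\big)^{1/6}.
\]
\end{theorem}

The policy behind Theorem~\ref{thm:sharp} calls a nearly minimax known-distribution policy as a black box. We make no claim about its running time.

\section{Examples}\label{sec:examples}

All three examples have $B=T$.

\textbf{One very rare subpopulation.} Let $k\ge3$ and $T\ge nk^{3/2}$. Give mass $k^{-3/2}$ to each of $k-2$ subpopulations, mass zero to one, and the remaining mass to the last. EETC never leaves its first phase, so its regret is $\gtrsim V(\bp,0)\asymp k^{1/4}\sqrt{n/T}$. By continuity, the same holds if the zero mass is made positive and small enough. EFTC has regret $\lesssim\sqrt{n/T}$.

\textbf{Power laws.} Let $n=2$, $k\ge T$ and $p_j\propto j^{-\beta}$ with $3/2<\beta<2$, and let constants depend on $\beta$. Then $\Rkn(\bp)\asymp T^{-1/2}$, because $\norm{\bp}_{2/3}$ is bounded. However, $M_T\asymp V(\bp,0)\asymp T^{1/\beta-1}$ and $\phi(T/k)\asymp1$, so $\Rpm(\bp)\asymp T^{1/\beta-1}$. Active selection gains a power of $T$ if the labels are known, and at most a constant otherwise.

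\textbf{The switching time.} Let $n=2$ and $k=T$, with $T$ large. Give mass $\lambda/T$ to each of $\lfloor T^{2/3}\rfloor$ subpopulations and the remaining mass to a single one, where $\lambda\asymp\ln T$. For $a\le T/3$,
\[
F(a)\asymp\lambda T^{-1/3}\Big[(\lambda+aT^{-2/3})^{-1/2}+e^{-\lambda(1-a/T)}\Big].
\]
For $\lambda=\ln T$, the bound $F(a)\lesssim W(\bp)$ requires $a\gtrsim T$. For $\lambda=(\ln T)/12$, it requires $a\lesssim T/\ln T$.

\section{Conclusion}

When the population distribution is unknown, the optimal simple regret balances an allocation value against a missing-mass term. EFTC attains this balance on every distribution, horizon and budget. Comparing it with the known-distribution rate identifies the range of parameters in which knowledge of the population matters. All our bounds are worst-case over the rewards. Gap-dependent guarantees remain open, as does the exact constant when $B<T$.

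\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

Appendix~\ref{apx:related} records the origins of the ideas we use, and Appendix~\ref{apx:proofs} proves the theorems.

\section{Further Discussion on Related Work}\label{apx:related}

\textbf{Active context selection.} The model, the allocation proportional to $p_j^{2/3}$, its threshold form under a budget, and the plan of passive estimation followed by active allocation are due to \cite{SEK}. The hard distribution in Theorem~\ref{thm:price} adapts their extremal example for the active--passive gap by hiding it among empty labels. Our proofs do not rely on their theorems. Sharing a budget among several bandits was studied in \cite{GGLB}, with the probability of misidentification as the objective.

\textbf{Missing mass.} The estimate $\hat M_s$ and the idea of leaving out one observation are from Good--Turing estimation \cite{Good}. The extrapolation \eqref{eq:GT} is from \cite{GT}, and longer ranges are treated in \cite{OSW}. Missing-mass estimates guide sequential sampling in \cite{BEG}, where the objective is discovery itself.

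\textbf{Lower bounds.} Lemma~\ref{lem:plant} is a stopped version of the planted-arm argument of \cite{ACFS}. Permutation benchmarks appear in \cite{OS,VV}, and swapping labels is used for best arm identification in \cite{SJR}.

\section{Omitted Proofs}\label{apx:proofs}

We begin with two elementary lemmas.

\begin{lemma}[Sampling Facts]\label{lem:facts}
(a) If $X$ is binomial and $x\ge0$, then $\E\phi(x+X)\le\sqrt2\,\phi(x+\E X)$.

(b) For $t$ independent draws from $\bp$, the events ``$j$ is not drawn'', $j\in[k]$, have nonpositive pairwise covariances. Moreover, $\sum_jp_j^2(1-p_j)^t\le1/t$ and $\sum_jp_j^4(1-p_j)^t\le6/t^3$.
\end{lemma}

\begin{proof}
(a) For $X\sim\mathrm{Bin}(m,q)$ we have $\E[1/(1+X)]\le1/((m+1)q)$. Hence
\[
\E\frac1{n+x+X}\le\min\Big\{\frac1{n+x},\frac1{\E X}\Big\}\le\frac2{n+x+\E X}.
\]
Now apply Jensen's inequality to the square root.

(b) Use $(1-p_i-p_j)^t\le(1-p_i)^t(1-p_j)^t$, $ye^{-y}\le1$ and $y^3e^{-y}\le6$.
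\end{proof}

\begin{lemma}[Properties of the Allocation Value]\label{lem:V}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The minimizer in \eqref{eq:V} satisfies \eqref{eq:level}. The level $c$ is positive and unique if $a>0$. We set $c=0$ if $a=0$.
\item $V$ is nondecreasing, concave and $1$-Lipschitz for $\ell_1$ in $\bw$. It is nonincreasing in $a$, and $V(\bw,a)\le\sqrt L\,V(\bw,La)$ for $L\ge1$.
\item If $0<m\le\sum_j\min\{Tw_j,1\}$, then $V(\bw,a)\ge\frac{m}{\sqrt2\,T}\,\phi(a/m)$.
\item If $\bp$ is a probability vector and $a\le T$, then $V(\bp,a)\ge\phi(2T)\gtrsim T^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The program is convex. Its optimality conditions say that $w_jm_j^{-3/2}$ is constant on $\{j:b_j>0\}$ and no larger elsewhere, which is \eqref{eq:level}. The level solves $\sum_j(cw_j^{2/3}-n-Tw_j)_+=a$, whose left side is strictly increasing wherever it is positive.

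(b) The derivative of $x\mapsto x\phi(Tx+b)$ is $\sqrt n\,(n+b+Tx/2)(n+b+Tx)^{-3/2}$. It lies in $[0,1]$ and decreases in $x$. The three properties in $\bw$ are preserved by summing and by minimizing over $\mathbf b$. The properties in $a$ follow by rescaling $\mathbf b$.

(c) By monotonicity we may decrease $\bw$ until $w_j\le1/T$ for all $j$ and $\sum_jw_j=m/T$. Jensen's inequality with the weights $Tw_j/m\le1/m$ gives $V(\bw,a)\ge(m/T)\phi(1+a/m)$.

(d) We have $Tp_j+b_j\le2T$ for every $j$.
\end{proof}

\subsection{Proofs of Section \ref{sec:known}}

Both lower bounds use \emph{planted priors}, defined as follows.
\begin{itemize}[leftmargin=*]
\item Draw a permutation $\sigma$ and gaps $\delta_1,\dots,\delta_k\in[0,1/4]$, possibly using auxiliary random variables. Independently draw $Z=(Z_1,\dots,Z_T)$ i.i.d.\ from $\bp$. Let $\cG$ be the sigma-field generated by all these variables.
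\item Independently of $\cG$, draw $X_1,\dots,X_k$ i.i.d.\ uniformly from $[n]$.
\item Subpopulation $j$ carries the label $\sigma(j)$. Its rewards are Bernoulli, with mean $1/2+\delta_j$ for treatment $X_j$ and mean $1/2$ for the others. The $u$-th passive round shows the label $\sigma(Z_u)$.
\end{itemize}
Here $T_j$ and $\Delta_j$ refer to subpopulation $j$, that is, to the label $\sigma(j)$. Fix a policy $\pi$ and let $\Lambda$ be the number of active rounds it plays. Its Bayes regret $\mathcal B=\sum_jp_j\E\Delta_j$ is at most $\max_\sigma\SR(\pi,T,\bp^\sigma)$. If $\sigma$ is always the identity, then $\mathcal B\le\SR(\pi,T,\bp)$.

\begin{lemma}[One Subpopulation]\label{lem:plant}
Under a planted prior, for every $j$ and every real $h\ge0$,
\[
\E[\Delta_j\mid\cG]\ge\delta_j\Big(\tfrac12\pr(T_j\le h\mid\cG)-\delta_j\sqrt{2h/n}\Big).
\]
\end{lemma}

\begin{proof}
Condition on $\cG$. Stop the run just before it would draw reward number $\lfloor h\rfloor+1$ from $j$. Let $P$ be the joint law of $(X_1,\dots,X_k)$, the policy's random seed and the stopped history. Let $P_0$ be the same law with $\delta_j$ replaced by $0$.

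Under $P_0$, the variable $X_j$ is independent of the run. The stopped run therefore plays $X_j$ in subpopulation $j$ at most $h/n$ times in expectation. Each such play contributes $-\frac12\ln(1-4\delta_j^2)\le4\delta_j^2$ to the chain rule for relative entropy. Thus $\mathrm{KL}(P_0\,\|\,P)\le4\delta_j^2h/n$, and Pinsker's inequality bounds the total variation distance by $\delta_j\sqrt{2h/n}$.

The variable $f=\one\{T_j\le h\}\big(\one\{\text{the recommendation for $j$ is not }X_j\}-\frac12\big)$ is determined by the stopped experiment and lies in $[-\frac12,\frac12]$. Its mean under $P_0$ is nonnegative because $n\ge2$. Its mean under $P$ is therefore at least $-\delta_j\sqrt{2h/n}$. A wrong recommendation costs $\delta_j$, which proves the claim.
\end{proof}

\begin{lemma}[Few Active Rounds]\label{lem:few}
Let $a\ge0$, and let $m_j$ be given by \eqref{eq:level} for $(\bp,a)$. Suppose that, under a planted prior, each event $G_j=\{\delta_j=\frac1{200}\sqrt{n/m_j}\}$ has probability at least $3/4$, and that $\pr(\Lambda\le a)\ge1/2$. Then $\mathcal B\gtrsim V(\bp,a)$.
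\end{lemma}

\begin{proof}
Write $v_j=p_j\sqrt{n/m_j}$ and $V=V(\bp,a)=\sum_jv_j$. We claim that $av_j/m_j\le V$ for all $j$. This is trivial for $a=0$. For $a>0$, \eqref{eq:level} gives $v_j/m_j\le\sqrt n\,c^{-3/2}$, with equality when $b_j>0$. The claim follows from
\[
V\ge\sqrt n\,c^{-3/2}\sum_{j:b_j>0}m_j\ge\sqrt n\,c^{-3/2}a .
\]

The number of passive visits to $j$ is at most the number of occurrences of $j$ in $Z$, whose mean is $Tp_j\le m_j$. On $\{\Lambda\le a\}$ there are at most $a$ active visits in total. By Markov's inequality,
\[
\sum_jv_j\pr(\Lambda\le a,\ T_j>16m_j)\le\frac1{16}\sum_j\frac{v_j}{m_j}\E\big[T_j\one\{\Lambda\le a\}\big]\le\frac{V+V}{16}.
\]
Since $\pr(G_j,\Lambda\le a)\ge1/4$, we get $\sum_jv_j\pr(G_j,\,T_j\le16m_j)\ge V/8$. Lemma~\ref{lem:plant}, applied on $G_j$ with $h=16m_j$, now gives
\[
\mathcal B\ge\frac V{200}\Big(\frac1{16}-\frac{\sqrt{32}}{200}\Big)\ge\frac{V}{6400}.\qedhere
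\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:known}}

For the lower bound, apply Lemma~\ref{lem:few} with $a=B$, deterministic gaps and the identity permutation.

For the upper bound, let $\mathbf b$ attain $V(\bp,B')$. Play $T-B'\ge2T/3$ passive rounds, then $B'$ active rounds drawn independently from $\mathbf b/B'$. Lemma~\ref{lem:sub} and two applications of Lemma~\ref{lem:facts}(a) give $\E\Delta_j\lesssim\phi(Tp_j+b_j)$. The regret is therefore $\lesssim V(\bp,B')\le\sqrt5\,V(\bp,B)$.

It remains to prove the explicit formula. For any $S$, taking $b_j\propto p_j^{2/3}$ on $S$ shows that $V(\bp,B)$ is at most the expression in braces. Conversely, let $\mathbf b$ attain $V(\bp,B)$ and put $S=\{j:b_j\ge n+Tp_j\}$. For $j\in S$ we have $\phi(Tp_j+b_j)\ge\sqrt{n/(2b_j)}$, and H\"older's inequality gives $\sum_{j\in S}p_j/\sqrt{b_j}\ge\norm{\bp_S}_{2/3}/\sqrt B$. For $j\notin S$ we have
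\[
p_j\phi(Tp_j+b_j)\ge p_j\phi(Tp_j)/\sqrt2\ge\tfrac12\min\{p_j,\sqrt{np_j/T}\}.
\]
Thus $V(\bp,B)$ is at least half of the minimum over $S$. \qed

\subsection{Proofs of Section \ref{sec:unknown}}

Let $\bN$ be the counts of $s$ independent draws from $\bp$. For $s\le t\le T$, put
\[
U_t=\sum_{j:N_j=0}p_j(1-p_j)^{t-s}.
\]
This is the conditional expectation, given $\bN$, of the mass still unseen after $t$ draws. Its mean is $M_t$.

\begin{lemma}[Uniform Forecast Error]\label{lem:forecast}
Let $\xi(\bN)=\max_t|\hat M_t-M_t|$ and $\xi'(\bN)=\max_t|U_t-M_t|$, with maxima over the integers $s\le t\le T$. Then $\E\xi+\E\xi'\lesssim T^{-1/2}$.
\end{lemma}

\begin{proof}
Put $\tau=t/s-1\in[0,1/2]$ and $K_r=|\{j:N_j=r\}|$, so that $\hat M_t=\frac1s\sum_{r\ge1}r(-\tau)^{r-1}K_r$. A function of $s$ independent variables that changes by at most $d$ when one variable changes has variance at most $sd^2/4$ \cite[Corollary 3.2]{BLM}. With $d=2$ this gives $\operatorname{Var}K_r\le s$. Hence
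\[
\E\max_t|\hat M_t-\E\hat M_t|\le s^{-1/2}\sum_{r\ge1}r2^{1-r}=4s^{-1/2}.
\]

Differentiating the binomial generating function gives $\E\hat M_t=\sum_jp_j(1-(1+\tau)p_j)^{s-1}$. For $q\in[0,1]$, set $x=1-(1+\tau)q$ and $y=(1-q)^{1+\tau}$. Then $x\le y\le(1-q)(1-\tau q)=x+\tau q^2$, and $|x|,y\le1-q/2$. Therefore
\[
|x^{s-1}-y^s|\le sq^2(1-q/2)^{s-2}+2q(1-q/2)^{s-1}\le4(sq^2+q)e^{-sq/2}\lesssim1/s.
\]
Since $y^s=(1-q)^t$, it follows that $|\E\hat M_t-M_t|\lesssim1/s$. This proves the bound on $\E\xi$.

By Lemma~\ref{lem:facts}(b), $\operatorname{Var}U_s\le1/s$ and $\operatorname{Var}(U_t-U_{t+1})\le6/s^3$. There are at most $s/2$ increments, so the triangle inequality gives $\E\xi'\le s^{-1/2}+(s/2)\sqrt{6/s^3}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

\textbf{Step 1: the empirical objective.} Let $a^*$ minimize $F$ over $\{0,\dots,B'\}$. For $B'\le a\le B$ we have $a\le5B'$ and $M_{T-B'}\le M_{T-a}$, so $F(B')\le\sqrt5F(a)$. Hence $F(a^*)\le\sqrt5\,W(\bp)$.

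The quantities $\hat a$ and $\hat{\mathbf b}$, and the associated level $c(\bN)$ in \eqref{eq:level}, are deterministic functions of $\bN$. Write $\hat V(\bN)=V(\bN/T,\hat a)$. By the definition of $\hat a$, every count vector with total $s$ satisfies
\begin{equation}\label{eq:Q}
\hat V(\bN)+M_{T-\hat a}\,\phi(\hat a/k)\le Q(\bN)\coloneqq V(\bN/T,a^*)+M_{T-a^*}\phi(a^*/k)+2\xi(\bN).
\end{equation}
We have $\E\bN/T\le\bp$ coordinatewise. Jensen's inequality, Lemma~\ref{lem:V}(b,d) and Lemma~\ref{lem:forecast} give
\begin{equation}\label{eq:EQ}
\E Q(\bN)\le F(a^*)+2\E\xi\lesssim W(\bp).
\end{equation}
Also, $|r\tau^{r-1}|\le1$ for all integers $r\ge1$ and $|\tau|\le1/2$. Moving one observation to another subpopulation therefore changes each $\hat M_t$ by at most $4/s$, and changes $Q$ by at most $10/s$.

\textbf{Step 2: decomposition.} EFTC selects subpopulations without looking at treatments or rewards. Given the passive draws, the number of active visits to $j$ is binomial with mean at least $\frac13(\hat b_j+\hat a\one\{j\in D\}/|D'|+\hat a/k)$. Let $H$ be the set of subpopulations absent from all passive rounds. Lemmas~\ref{lem:sub} and~\ref{lem:facts}(a) give $\SR(\mathrm{EFTC},T,\bp)\lesssim\E[R_1+R_2+R_3]$, where
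\[
R_1=\sum_{j:N_j\ge1}p_j\phi(N_j+\hat b_j),\qquad R_2=\bp(D)\,\phi(\hat a/|D'|),\qquad R_3=\bp(H)\,\phi(\hat a/k).
\]

\textbf{Step 3: subpopulations seen in phase (I).} Define
\[
\ell_c(x)=\sqrt{n/\max\{n+x,\ c(x/T)^{2/3}\}}.
\]
This is nonincreasing in $c$, and $x\ell_c(x)$ is nondecreasing in $x$. By \eqref{eq:level}, $\phi(N_j+\hat b_j)=\ell_{c(\bN)}(N_j)$ and $\hat V(\bN)=\frac1T\sum_jN_j\ell_{c(\bN)}(N_j)$.

Let $J\sim\bp$ be an additional independent draw, and put $\bN^+=\bN+\mathbf e_J$, where $\mathbf e_j$ is the $j$-th unit vector. By exchangeability, $\pr(J=j\mid\bN^+)=N_j^+/(s+1)$. Consequently,
\[
\E R_1=\E\big[\one\{N_J\ge1\}\,\ell_{c(\bN)}(N_J)\big]
=\E\sum_{j:N_j^+\ge2}\frac{N_j^+}{s+1}\,\ell_{c(\bN^+-\mathbf e_j)}(N_j^+-1).
\]
Among the vectors $\bN^+-\mathbf e_j$ with $N_j^+\ge1$, let $\bN^\circ$ be one with the smallest level, and call this level $c^\circ$. If $N_j^+\ge2$, then $N_j^+\le2(N_j^+-1)$ and $N_j^+-1\le N_j^\circ$. Hence
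\[
N_j^+\,\ell_{c(\bN^+-\mathbf e_j)}(N_j^+-1)\le2(N_j^+-1)\,\ell_{c^\circ}(N_j^+-1)\le2N_j^\circ\,\ell_{c^\circ}(N_j^\circ).
\]
The sum above is thus at most $\frac{2T}{s+1}\hat V(\bN^\circ)\le3Q(\bN^\circ)$, by \eqref{eq:Q}. The vector $\bN^\circ$ is obtained from $\bN$ by moving at most one observation. Therefore $\E R_1\le3\E Q(\bN)+30/s$.

\textbf{Step 4: subpopulations discovered in phase (II).} Condition on $\bN$. We have $R_2\le\bp(D)\le U_s$ and $\E[|D|\mid\bN]\le TU_s$. Since $\hat M_s=K_1/s$, we also have $U_s\le K_1/s+\xi+\xi'$.

If $U_s\le2(\xi+\xi')$, then $R_2\le2(\xi+\xi')$. Otherwise $0<U_s\le2K_1/s\le3K_1/T$. The map $d\mapsto\phi(\hat a/d)=\sqrt{nd/(nd+\hat a)}$, extended continuously to $d=0$, is concave and nondecreasing. Jensen's inequality, followed by Lemma~\ref{lem:V}(c) with $m=TU_s/3\le K_1$, gives
\[
\E[R_2\mid\bN]\le U_s\,\phi\big(\hat a/(TU_s)\big)\lesssim\hat V(\bN).
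\]
In both cases $\E[R_2\mid\bN]\lesssim Q(\bN)+\xi'$.

\textbf{Step 5: unseen subpopulations.} Since $\hat a$ is determined by $\bN$,
\[
\E[R_3\mid\bN]=U_{T-\hat a}\,\phi(\hat a/k)\le Q(\bN)+\xi'.
\]
Add the three bounds. By \eqref{eq:EQ}, Lemma~\ref{lem:forecast} and $W(\bp)\gtrsim T^{-1/2}$, the total is $\lesssim W(\bp)$. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}

Fix a policy $\pi$ and let $R=\max_\sigma\SR(\pi,T,\bp^\sigma)$. Theorem~\ref{thm:known} gives
\begin{equation}\label{eq:floor}
R\gtrsim V(\bp,B)\gtrsim T^{-1/2}.
\end{equation}
Suppose first that at least $k/2$ of the masses are at least $1/T$. Lemma~\ref{lem:V}(c) gives $V(\bp,B')\gtrsim(k/T)\phi(B'/k)$, while $M_{T-B'}\le k/s$. Hence $W(\bp)\le F(B')\lesssim V(\bp,B')\lesssim R$. From now on, assume that at least $k/2$ of the masses are below $1/T$.

\textbf{Step 1: the critical budget.} Let $a_0$ be the smallest $a\in\{1,\dots,B'\}$ such that
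\begin{equation}\label{eq:crit}
M_{T-a}\,\phi(a/k)>V(\bp,a)\qquad\text{and}\qquad M_{T-a}>2M_T .
\end{equation}
If there is none, let $a_0=B'+1$. At $a=a_0-1$, one of these inequalities fails (the second, if $a=0$). So $F(a)\le2V(\bp,a)+2M_T\phi(a/k)$ for this $a$, and
\begin{equation}\label{eq:zero}
W(\bp)\lesssim V\big(\bp,5(a_0-1)\big)+M_T\,\phi(a_0/k).
\end{equation}

Put $t_0=T$. Call $i\ge1$ \emph{admissible} if $2^{i-1}a_0\le B'$, and then put $t_i=T-2^{i-1}a_0\ge s$. If some $i$ is admissible, then \eqref{eq:crit} holds at $a_0$, so $W(\bp)\le2M_{T-a_0}\phi(a_0/k)$. In this case some $p_j$ lies in $(0,1)$, and every $M_t$ is positive.

By Cauchy--Schwarz, $M_t^2\le M_{t-a_0}M_{t+a_0}$. The ratios $M_{T-(r+1)a_0}/M_{T-ra_0}$ are therefore nondecreasing in $r\ge0$, and by \eqref{eq:crit} they all exceed $2$. Thus $M_{t_i}\ge2^{2^{i-1}-1}M_{T-a_0}$. Since $2^{i-1}-5i$ is bounded below,
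\begin{equation}\label{eq:pos}
W(\bp)\lesssim2^{-5i}M_{t_i}\,\phi(a_0/k)\qquad\text{for every admissible }i.
\end{equation}

\textbf{Step 2: the prior.} Take a planted prior with $\sigma$ uniform. Independently of $\sigma$, draw i.i.d.\ types $I_j\in\{*,0,1,2,\dots\}$ with $\pr(I_j=*)=3/4$ and $\pr(I_j=i)=2^{-i-3}$. Let $m_j$ be given by \eqref{eq:level} for $(\bp,5(a_0-1))$. Set
\[
\delta_j=\begin{cases}\frac1{200}\sqrt{n/m_j},&I_j=*,\\ \varepsilon_i,&I_j=i,\end{cases}
\qquad\text{where}\quad\varepsilon_i=2^{-i-5}\phi(h_i),\quad h_i=\frac{2^{16}\,8^i\,a_0}{k}.
\]
Unless the type is $*$, the gap depends on the type alone.

Let $\Lambda'=\min\{\Lambda,B'\}$, so that $\Lambda'\le\Lambda\le5\Lambda'$. The events
\[
E_0=\{\Lambda'<a_0\},\qquad E_i=\{2^{i-1}a_0\le\Lambda'<2^ia_0\}\quad(i\ge1)
\]
partition the sample space. Fix an $i$ with $\pr(E_i)\ge2^{-i-1}$. Either $i=0$ or $i$ is admissible. Write $t=t_i$ and $M=M_t$. On $E_i$ the policy plays at most $t$ passive rounds and at most $5\cdot2^ia_0$ active rounds.

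\textbf{Step 3: the unseen subpopulations.} Define the $\cG$-measurable sets
\[
\cU=\big\{j:\ I_j\ne*,\ j\notin\{Z_1,\dots,Z_t\}\big\},\qquad\cJ=\{j\in\cU:I_j=i\}.
\]
The types are independent of each other and of $Z$. By Lemma~\ref{lem:facts}(b), the membership indicators of each set have nonpositive pairwise covariances. Hence $\bp(\cU)$ and $\bp(\cJ)$ have variances at most $1/t$. Their means are $M/4$ and $2^{-i-3}M$.

Likewise $\operatorname{Var}|\cU|\le\E|\cU|$, and $\E|\cU|\ge\frac14\cdot\frac k2(1-1/T)^T\ge k/32$. Split according to whether $|\cU|\ge\frac12\E|\cU|$. Chebyshev's inequality gives
\begin{equation}\label{eq:inv}
\E\frac1{1+|\cU|}\le\frac{2+4}{\E|\cU|}\le\frac{192}k.
\end{equation}

\textbf{Step 4: exchangeability.} Generate the rewards of each subpopulation from its own array of independent uniform variables. Let the \emph{record} of $j$ consist of $\sigma(j)$, $I_j$, $X_j$ and this array. The records are exchangeable, and they are independent of $Z$ and of the policy's seed.

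Condition on $(Z,\cU)$ and swap the records of two members $j,j'$ of $\cU$. This preserves the conditional law. It leaves the rewards attached to every label unchanged, because neither type is $*$. It also leaves $\sigma(Z_1),\dots,\sigma(Z_t)$ unchanged. On $E_i$ the policy sees no further passive draws, so its entire run is unchanged.

The swap therefore maps $E_i$ onto itself, and on $E_i$ it exchanges $T_j$ and $T_{j'}$. Thus $\E[T_j\one_{E_i}\mid Z,\cU]$ is the same for all $j\in\cU$. On $E_i$ every visit to $\cU$ is active, so this common value is at most $5\cdot2^ia_0/|\cU|$. By Markov's inequality, for $j\in\cU$,
\[
\pr(E_i,\,T_j>h_i\mid Z,\cU)\le\min\Big\{1,\ \frac{10\cdot2^ia_0}{h_i(1+|\cU|)}\Big\}.
\]
Multiply by $p_j$ and sum over $\cU$. Using $\bp(\cU)\le M+|\bp(\cU)-\E\bp(\cU)|$ and \eqref{eq:inv}, we obtain
\[
\sum_jp_j\pr(j\in\cU,\,E_i,\,T_j>h_i)\le\frac{1920\cdot2^ia_0}{h_ik}M+t^{-1/2}\le\frac{4^{-i}M}{32}+t^{-1/2}.
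\]
On the other hand,
\[
\sum_jp_j\pr(j\in\cJ,\,E_i)=\E[\bp(\cJ)\one_{E_i}]\ge\pr(E_i)\,\E\bp(\cJ)-t^{-1/2}\ge\frac{4^{-i}M}{16}-t^{-1/2}.
\]
Since $\cJ\subseteq\cU$, subtracting gives
\begin{equation}\label{eq:starved}
\sum_jp_j\pr(j\in\cJ,\,T_j\le h_i)\ge\frac{4^{-i}M}{32}-2t^{-1/2}.
\end{equation}

\textbf{Step 5: conclusion.} Apply Lemma~\ref{lem:plant} on $\{j\in\cJ\}$ with $h=h_i$. We have $\varepsilon_i\sqrt{2h_i/n}\le2^{-i-4}$ and $\E\bp(\cJ)=2^{-i-3}M$. Together with \eqref{eq:starved}, this yields
\[
R\ge\mathcal B\ge\varepsilon_i\Big(\frac{4^{-i}M}{64}-t^{-1/2}-\frac{4^{-i}M}{128}\Big)\ge\frac{\varepsilon_i4^{-i}M}{128}-t^{-1/2}.
\]
Now $\varepsilon_i\ge2^{-13-5i/2}\phi(a_0/k)$, and $t^{-1/2}\lesssim R$ by \eqref{eq:floor}. Hence
\[
R\gtrsim2^{-5i}M_{t_i}\,\phi(a_0/k).
\]
If $i\ge1$, then \eqref{eq:pos} gives $R\gtrsim W(\bp)$. If $i=0$, this controls the second term of \eqref{eq:zero}. In that case $\pr(\Lambda\le5(a_0-1))\ge\pr(E_0)\ge1/2$, so Lemma~\ref{lem:few} controls the first term. Thus $\Rpm(\bp)\gtrsim W(\bp)$.

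Finally, EFTC treats the labels symmetrically, so $\SR(\mathrm{EFTC},T,\bp)\ge\Rpm(\bp)$. Theorem~\ref{thm:upper} completes the chain of equivalences. \qed

\subsubsection{Proof of Theorem \ref{thm:price}}

The function $\Rkn$ is invariant under relabeling, so $\rho\ge\sup_\bp\Rpm(\bp)/\Rkn(\bp)$. Theorems~\ref{thm:known}, \ref{thm:upper} and~\ref{thm:lower} therefore give
\[
\rho\asymp\sup_\bp\frac{W(\bp)}{V(\bp,B)},
\]
and EFTC attains this order. Observe that
\begin{equation}\label{eq:kappa}
n^{-1/2}B^{1/3}T^{-1/6}\,\phi(B/k)\asymp\kappa^{1/6}.
\end{equation}

\textbf{Upper bound.} Fix $\bp$. Let $V=V(\bp,B)$ and $m=\sum_j\min\{Tp_j,1\}\le T$. Since $M_{T-B'}\le\sum_j\min\{p_j,1/s\}\lesssim m/T$,
\[
W(\bp)\le F(B')\lesssim V+\frac mT\,\phi(B/k).
\]
Parts (c) and (d) of Lemma~\ref{lem:V} give, respectively,
\[
\frac{m}{TV}\lesssim1+\sqrt{\frac B{nm}},\qquad\frac{m}{TV}\lesssim1+\frac m{\sqrt{nT}}.
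\]
Taking the geometric mean with weights $2/3$ and $1/3$ shows that $\min\{\sqrt{B/m},\,m/\sqrt T\}\le B^{1/3}T^{-1/6}$. By \eqref{eq:kappa}, $W(\bp)/V\lesssim1+\kappa^{1/6}$.

\textbf{Lower bound.} Since $\rho\ge1$, we may assume $\kappa\ge1$. Then $T\ge B\ge n^3\ge8$, and $x=(BT)^{1/3}$ lies in $[4,k]$. Put $m=\lfloor x/2\rfloor\ge x/4$ and
\[
\bp=\Big(1-\frac mT,\ \underbrace{\frac1T,\dots,\frac1T}_{m},\ 0,\dots,0\Big).
\]
Dividing the budget equally among the $m$ small subpopulations gives
\[
V(\bp,B)\le\sqrt{\frac nT}+\frac mT\sqrt{\frac{nm}B}\le2\sqrt{\frac nT}.
\]
On the other hand, by \eqref{eq:kappa},
\[
W(\bp)\ge M_T\,\phi(B/k)\ge\frac{m}{4T}\,\phi(B/k)\gtrsim\kappa^{1/6}\sqrt{\frac nT}.
\]

For $B=T$, the remaining assertions follow from two facts. Every distribution has $V(\bp,T)\le\sqrt{n/T}\,\norm{\bp}_{2/3}$, and the distribution above has $\norm{\bp}_{2/3}\le(3/2)^{3/2}$. \qed

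\subsubsection{Proof of Theorem \ref{thm:sharp}}

Put $\eta=(k^{3/2}/T)^{1/6}\le1$. Here $\kappa\le1$, so Theorem~\ref{thm:price} settles the case $\eta>1/24$. Assume $\eta\le1/24$. Let $r=\lceil\eta T/k\rceil$ and $h=kr$. Since $\eta T\ge k$, we have $\eta T\le h\le2\eta T$. Below, $C$ denotes universal constants.

For weights $\bw$, let $G(\bw,t)$ be the infimum of $\sup_{\boldsymbol\nu}\sum_jw_j\E\Delta_j$ over policies that play at most $t$ rounds, all of them active. A policy that knows $\bp$ can simulate passive rounds, so $G(\bp,T)=\Rkn(\bp)$.

\textbf{Step 1: shortening the horizon.} Let $\beta=1-6h/T\ge1-12\eta$. Simulate a $T$-round active policy as follows. With probability $\beta$, answer its request by playing a real round. Otherwise, return the reward $0$. The simulated instance has means $\beta\mu_{i,j}$, so the real regret is $1/\beta$ times the simulated regret. By Hoeffding's inequality, the simulation needs more than $T-5h$ real rounds with probability at most $e^{-2h^2/T}$. In that event, stop and recommend arbitrarily. This shows that
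\begin{equation}\label{eq:thin}
G(\bp,T-5h)\le\frac{\Rkn(\bp)}{1-12\eta}+e^{-2\eta^2T}.
\end{equation}

\textbf{Step 2: the policy.} It has four stages, whose lengths sum to $T$.
\begin{enumerate}[leftmargin=*]
\item Play $h$ passive rounds. Let $\bN$ be their counts, and put $\hat\bp=\bN/h$ and $\theta_j=\sqrt{\ln(1+N_j)}$.
\item For $T-4h$ rounds, run a policy that is within $1/T$ of $G(\hat\bp,T-4h)$. Call its recommendations $x_j$.
\item Run a fresh copy of $\algsr$ for $r$ rounds in each subpopulation. Call its recommendations $y_j$.
\item In each subpopulation, play $x_j$ and $y_j$ another $r$ times each. Recommend $y_j$ if its average in this stage exceeds that of $x_j$ by more than $\theta_j/\sqrt r$. Otherwise recommend $x_j$.
\end{enumerate}

\textbf{Step 3: the final comparison.} Fix the instance, condition on the first three stages, and let $d=\mu_{y_j,j}-\mu_{x_j,j}$. By Hoeffding's inequality, the difference of the averages deviates from $d$ by at least $u/\sqrt r$ in a given direction with probability at most $e^{-u^2}$.

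Relative to $x_j$, the comparison can lose only if $d=-u/\sqrt r$ with $u>0$. The expected loss is then at most $ue^{-(\theta_j+u)^2}/\sqrt r\le e^{-\theta_j^2}/\sqrt r$.

Relative to $y_j$, the expected loss is at most $(1+\theta_j)/\sqrt r$. This is immediate if $d\le\theta_j/\sqrt r$. If $d=(\theta_j+u)/\sqrt r$ with $u>0$, it follows from $(\theta_j+u)e^{-u^2}\le1+\theta_j$.

Let $e_j$ and $e_j'$ be the expected gaps, given $\bN$, of the final recommendation and of $x_j$. Since $r^{-1/2}\lesssim\phi(r)$, Lemma~\ref{lem:sub} and the two bounds above give
\begin{equation}\label{eq:two}
e_j\le e_j'+\frac{C\phi(r)}{1+N_j},\qquad e_j\le C(1+\theta_j)\phi(r).
\end{equation}

\textbf{Step 4: changing the weights.} Let $S=\{j:|\hat p_j-p_j|>\eta p_j\}$. Outside $S$, use the first bound in \eqref{eq:two} and $p_j\le\hat p_j/(1-\eta)$. On $S$, use the second bound. This gives
\[
\sum_jp_je_j\le\frac{G(\hat\bp,T-4h)+1/T}{1-\eta}+C\phi(r)\Big(\frac kh+\sum_{j\in S}p_j(1+\theta_j)\Big).
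\]
For fixed $\hat\bp$ and $\bp$, one candidate in the infimum defining $G(\hat\bp,T-4h)$ is the following. Run a policy for the weights $\bp$ for $T-5h$ rounds. Then, for each $j\in S$, replace its recommendation by that of $\algsr$ after $r$ rounds. Hence
\[
G(\hat\bp,T-4h)\le(1+\eta)\,G(\bp,T-5h)+C\phi(r)\sum_{j\in S}\hat p_j.
\]

Fix $j$ and put $\lambda=hp_j$. The Chernoff bound gives $\pr(j\in S)\le2e^{-\eta^2\lambda/3}$. Since $\theta_j^2\le N_j$, we also have $\E(\lambda(1+\theta_j)+N_j)^2\lesssim(1+\lambda)^3$. By Cauchy--Schwarz,
\[
\E\big[(p_j(1+\theta_j)+\hat p_j)\one\{j\in S\}\big]\lesssim\frac{(1+\lambda)^{3/2}e^{-\eta^2\lambda/6}}{h}\lesssim\frac1{\eta^3h}.
\]
Combining these estimates with \eqref{eq:thin}, the regret is at most
\[
(1+C\eta)\Rkn(\bp)+C\Big(\frac{k\,\phi(r)}{\eta^3h}+\frac1T+e^{-2\eta^2T}\Big).
\]
We have $\phi(r)\le\sqrt{2k/\eta}\;\phi(2T)$, so the first error term is $\lesssim\eta^{-9/2}(k^{3/2}/T)\phi(2T)=\eta^{3/2}\phi(2T)$. Since $\eta\ge T^{-1/6}$, the other two are $\lesssim1/T\lesssim\eta\,\phi(2T)$. Finally, $\phi(2T)\lesssim\Rkn(\bp)$ by Theorem~\ref{thm:known} and Lemma~\ref{lem:V}(d). The regret is therefore at most $(1+C\eta)\Rkn(\bp)$ for every $\bp$. \qed

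\end{document}
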